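\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\bx}{\mathbf x}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Particle systems for non-convex large games]{Particle approximation of equilibria in non-convex large games by density-dependent clocks}
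\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct interacting diffusions that approximate the equilibria of large symmetric games under Lasry--Lions monotonicity alone, with no convexity, no potential and no smallness of the interaction. Noisy gradient play can oscillate forever in monotone games. We show that it approaches equilibrium from every initial configuration once each particle takes a step size inversely proportional to the local density of the population, and the temperature is raised instead of lowered. A driftless variant needs no gradients. The mean field limit of both systems is a free boundary problem whose contractivity in $H^{-1}$ characterizes monotonicity. We prove uniform-in-time propagation of chaos, and reach accuracy $\varepsilon$ with a number of particles and a time that are polynomial in $1/\varepsilon$ in each fixed dimension. In games that are not monotone, the driftless system converges to an approximate coarse correlated equilibrium.
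\end{abstract}

\maketitle

\section{Introduction}

In a symmetric game with $N$ agents, agent $i$ selects an action $x^i$ and pays
\begin{equation}\label{eq:cost}
F_i(\bx)=F\big(x^i,\mu^{N-1}_{\bx^{-i}}\big),\qquad \bx=(x^1,\dots,x^N),
\end{equation}
where $\mu^{N-1}_{\bx^{-i}}$ is the empirical measure of the other actions. A profile is a Nash equilibrium if no agent gains by changing its own action. For large $N$ one looks instead for a \emph{mean field equilibrium}, that is, a probability measure $m$ carried by $\argmin F(\cdot,m)$. The basic structural condition of the theory is the monotonicity of Lasry and Lions \cite{LL}:
\begin{equation}\label{eq:LL}
\Gamma(m,m'):=\int\big[F(x,m)-F(x,m')\big](m-m')(dx)\ge0\quad\text{for all }m,m'.
\end{equation}
It expresses aversion to crowding, it covers all two-player zero-sum games, and it does not restrict the shape of $x\mapsto F(x,m)$.

Tangpi and Touzi \cite{TT} proposed to compute mean field equilibria by noisy gradient play,
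\begin{equation}\label{eq:TT}
dX^i_t=-\nabla_xF(X^i_t,\mu^N_{\X_t})\,dt+\sqrt{2\theta}\,dW^i_t,\qquad \X=(X^1,\dots,X^N),
\end{equation}
at a small temperature $\theta$. They proved contractivity of the mean field limit, propagation of chaos uniformly in time, and convergence to equilibrium. These estimates require strong displacement monotonicity, or \eqref{eq:LL} together with strong convexity in $x$. In both cases $F(\cdot,m)$ has a single minimizer, so the equilibrium is a Dirac mass. Games in which the population spreads out are not covered. The authors also ask how far the particle approach extends to randomized or weaker equilibria.

Two obstacles appear when convexity is dropped. First, a particle needs a time of order $e^{c/\theta}$ to leave a local minimum. Second, \eqref{eq:LL} does not imply convergence at all: Mourrat and Pillaud-Vivien \cite{MPV} found a zero-sum game on $\R\times\R$ in which the mean field Langevin dynamics oscillates forever.

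This paper removes both obstacles by changing the clocks of the particles. Let $\varrho_i(\bx)$ be a Gaussian kernel estimate of the density of the population at $x^i$. We study
\begin{equation}\label{eq:L}
dX^i_t=-\gamma_i(\X_t)\nabla_xF(X^i_t,\mu^N_{\X_t})\,dt+\sqrt{2\theta\gamma_i(\X_t)}\,dW^i_t,
\qquad \gamma_i:=\frac1{\varrho_i}+\frac\sigma\theta ,
\end{equation}
where $\sigma$ is small and $\theta$ is \emph{large}. This is \eqref{eq:TT} with individual step sizes. We also study the driftless system
\begin{equation}\label{eq:D}
dX^i_t=\sqrt{2a_i(\X_t)}\,dW^i_t,\qquad a_i:=\sigma+\frac{F_i}{\varrho_i},
\end{equation}
with costs shifted to be positive. In \eqref{eq:D} an agent observes only its own cost and how crowded its neighborhood is. In both systems isolated particles move fast, and the population accumulates where the cost is lowest.

\subsection{Description of the main results}
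We work on the torus $\T^d$, which also covers bounded action sets in $\R^d$ (Example \ref{ex}). The cost is Lipschitz, and for \eqref{eq:L} so is its gradient.
\begin{enumerate}
\item[(i)] The limit dynamics is the free boundary problem
\begin{equation}\label{eq:stefan}
\partial_tm=\Delta U,\qquad \sigma m=\big(U-F(\cdot,m)\big)^+ .
\end{equation}
It is non-expansive in $H^{-1}$ for all $\sigma>0$ if and only if \eqref{eq:LL} holds, and it then contracts at rate $4\pi^2\sigma$, whatever the barriers of $F$ (Theorem \ref{thm:flow}).
\item[(ii)] Under \eqref{eq:LL}, both particle systems converge to \eqref{eq:stefan} uniformly in time, with algebraic rates (Theorem \ref{thm:poc}).
\item[(iii)] Under \eqref{eq:LL}, and from any initial configuration, both systems produce $\varepsilon$-approximate mean field equilibria and pure Nash equilibria. The number of particles and the time are polynomial in $1/\varepsilon$ (Theorem \ref{thm:approx}).
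\item[(iv)] For \emph{every} Lipschitz game, the law of \eqref{eq:D} with $\sigma=0$ converges to an approximate coarse correlated equilibrium of the $N$-player game (Theorem \ref{thm:cce}).
\end{enumerate}
The difficulty is that the clocks divide by a density estimate, while the limiting density may vanish on open sets and concentrate elsewhere. We do not estimate the error of $\varrho_i$. We show instead that, for every configuration, the measure $\frac1N\sum_i\delta_{x^i}/\varrho_i$ is almost dominated by Lebesgue measure at scales above the bandwidth (Lemma \ref{lem:clock}). A one-sided bound of this kind is what the limiting variational inequality needs.

\subsection{Related literature}
Global convergence of mean field Langevin dynamics in zero-sum games was posed as a problem in \cite{WC24}, and fails in the example of \cite{MPV}. Local convergence is proved by Wang and Chizat \cite{WC26} for monotone games, and by Seo et al.\ \cite{Seo} for zero-sum games. Global convergence is known for modified dynamics in zero-sum and pairwise zero-sum games, using two time scales \cite{Lu} or averages over the past \cite{Kim,LuM}. These global rates rest on log-Sobolev constants, which are exponentially small in the inverse temperature for costs with several wells.

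Other methods attach weights to the particles \cite{DJMRB,WC22}, or solve the variational inequality for the measure directly \cite{BEVZ}. Evolutionary dynamics in which agents compare their action with arbitrary distant ones also converge in monotone games \cite{HS,Cheung}. We are not aware of an earlier autonomous system of unweighted diffusions with global polynomial guarantees for all monotone games.

Several ideas are borrowed. For finitely many actions, Lahkar and Sandholm \cite{LS} derived the projection dynamic from revision rates inversely proportional to the popularity of an action. Our limit is a projection dynamic for the $H^{-1}$ metric, and Theorem \ref{thm:cce} is a particle counterpart of the regret bound of Zinkevich \cite{Zin}. The $H^{-1}$ theory of degenerate diffusion is due to Brezis \cite{B71}, and Hynd \cite{Hynd} applied contraction semigroups to monotone games. Cost-dependent diffusivities appear in optimization \cite{ERY} and in ecology \cite{CK}, and condensation on the slowest site is familiar from zero-range processes \cite{EH}. Kernel-smoothed interactions go back to \cite{Oel,JM}. Our Lyapunov function is a smoothed modulated energy in the spirit of \cite{Ser}. Finally, the total mass bound in Lemma \ref{lem:clock} is an instance of the maximum diversity theorem of Leinster and Meckes \cite{LM}. The lemma localizes that bound.

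\subsection{Outline of the paper}
Section \ref{sec:frame} fixes the framework and Section \ref{sec:main} states the results. Section \ref{sec:flow} treats the limit equation, Section \ref{sec:poc} propagation of chaos, and Section \ref{sec:approx} the approximation of equilibria.

\section{The general framework}\label{sec:frame}

\subsection{Notations}
Let $\T^d=\R^d/\Z^d$, with distance $|x-y|$. The set $\cP$ of probability measures on $\T^d$ is compact for the $1$-Wasserstein distance $\cW_1$. We identify a measure with its density when it has one, so $1$ denotes Lebesgue measure. We write $\langle f,\xi\rangle=\int f\,d\xi$ and $\mu^N_\bx=\frac1N\sum_i\delta_{x^i}$. The profile $(\bx^{-i},y)$ is $\bx$ with $x^i$ replaced by $y$.

Let $\hat\xi_k$ be the Fourier coefficients of $\xi$, and put $\lambda_k=4\pi^2|k|^2$. We denote by $H$ the Hilbert space of distributions modulo constants for which
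\[
\|\xi\|_{-1}^2:=\sum_{k\neq0}\frac{|\hat\xi_k|^2}{\lambda_k}<\infty ,
\]
with inner product $(\cdot,\cdot)_{-1}$. The heat kernel and the heat semigroup are
\[
p_t(x)=\sum_{n\in\Z^d}(4\pi t)^{-d/2}e^{-|x+n|^2/4t},\qquad P_t\xi=p_t*\xi .
\]
For $m,m'\in\cP$, Gaussian coupling and Kantorovich duality give
\begin{equation}\label{eq:W1}
\cW_1(m,P_tm)\le\sqrt{2dt},\qquad \cW_1(m,m')\le\|m-m'\|_{-1}\le\frac1{2\pi}\|m-m'\|_2 .
\end{equation}
For $0<t\le1$, a term by term comparison gives, with $C$ depending only on $d$,
\begin{equation}\label{eq:heat}
C^{-1}t^{-d/2}\le p_t(0)\le Ct^{-d/2},\qquad |x|\,p_t(x)\le C\sqrt t\,p_{2t}(x).
\end{equation}
Throughout, $N\ge2$ and $W^1,\dots,W^N$ are independent $d$-dimensional Brownian motions, independent of the initial configuration.

\subsection{Finite population game}
Consider continuous costs $F_i:(\T^d)^N\to\R$.

\begin{definition}
(i) The \emph{regret} of a profile $\bx$ is $\mathrm{Reg}(\bx)=\max_{i,y}[F_i(\bx)-F_i(\bx^{-i},y)]$. The profile is an $\varepsilon$-Nash equilibrium if $\mathrm{Reg}(\bx)\le\varepsilon$.

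(ii) A probability measure $\pi$ on $(\T^d)^N$ is an \emph{$\varepsilon$-coarse correlated equilibrium} if
\[
\int\big[F_i(\bx)-F_i(\bx^{-i},y)\big]\pi(d\bx)\le\varepsilon\quad\text{for all } i\text{ and }y .
\]
\end{definition}

For fixed $N$, our particle systems fall under the following classical fact.

\begin{proposition}\label{prop:erg}
Let $b_i$ and $c_i>0$ be Lipschitz on $(\T^d)^N$. The system $dX^i_t=b_i(\X_t)dt+\sqrt{2c_i(\X_t)}\,dW^i_t$ has a unique strong solution and a unique invariant law $\pi_\infty$. For every initial condition, the law of $\X_t$ converges to $\pi_\infty$, and $\frac1T\int_0^T\delta_{\X_t}dt\to\pi_\infty$ weakly, almost surely.
\end{proposition}

\begin{proof}
The coefficients are Lipschitz and uniformly elliptic. The transition density is therefore continuous and positive \cite[Chapters 1 and 2]{Fri}. By compactness Doeblin's condition holds, and it implies the ergodic statements.
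\end{proof}

\section{Symmetric games and density-dependent clocks}\label{sec:main}

\subsection{The particle systems and their mean field limit}
From now on the costs are given by \eqref{eq:cost}. We set
\begin{equation}\label{eq:param}
\eta:=N^{-\frac2{3d+2}},\qquad h:=\eta^3,\qquad \varrho_i(\bx):=P_h\mu^N_\bx(x^i)=\frac1N\sum_{j=1}^Np_h(x^i-x^j).
\end{equation}
Note that $h^{-d/2}=N\eta$ and $1/N\le\eta<1$. In \eqref{eq:D} we allow $\sigma\in[0,1]$. In \eqref{eq:L} we take $\sigma\in(0,1]$ and
\[
\theta:=(\sigma\eta)^{-1/2}.
\]

The \emph{exploitability} of $m\in\cP$ is
\[
\cE(m):=\langle F(\cdot,m),m\rangle-\min F(\cdot,m).
\]
It vanishes exactly when $m$ is a mean field equilibrium (MFE). We require only that the support of an MFE be included in the set of minimizers, whereas \cite{TT} writes an equality.

Here is the formal reason for the choice of clocks. Where the population has a positive density $m$, the factor $1/\varrho_i\approx1/m$ cancels the mobility $m$ in the Fokker--Planck equation. Both systems then reduce to $\partial_tm=\Delta(F(\cdot,m)+\sigma m)$, up to a term of order $\sigma/\theta$ for \eqref{eq:L}. The constraint $m\ge0$ turns this equation into a variational inequality.

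Let $\cK_\sigma=\cP\cap L^2$ for $\sigma>0$, and $\cK_0=\cP\cap H$. Terms multiplied by $\sigma$ are omitted when $\sigma=0$.

\begin{definition}
A \emph{solution of the limit equation} is a curve $(m_t)_{t\ge0}$ in $\cK_\sigma$, locally Lipschitz in $H$, such that for almost every $t$
\begin{equation}\label{eq:VI}
(\dot m_t,m_t-\nu)_{-1}\le\big\langle F(\cdot,m_t)+\sigma m_t,\nu-m_t\big\rangle\quad\text{for all }\nu\in\cK_\sigma .
\end{equation}
\end{definition}

For $\sigma>0$, write $\dot m_t=\Delta U_t$. Then \eqref{eq:VI} says that, for a suitable additive constant in $U$, the function $F+\sigma m-U$ is nonnegative and vanishes where $m>0$. This is \eqref{eq:stefan}, a Stefan problem with a nonlocal obstacle. In the vacant region $U$ is harmonic. Informally, it describes a vanishing fraction of very fast particles, which carry mass across the barriers of $F$.

\subsection{Assumptions and examples}
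The following assumption is in force in the rest of the paper.

\begin{assumption}\label{ass}
The map $F$ takes values in $[1,L]$, and
\[
|F(x,m)-F(x',m')|\le L\big(|x-x'|+\cW_1(m,m')\big).
\]
In statements about \eqref{eq:L}, the gradient $\nabla_xF$ exists and satisfies the same Lipschitz bound.
\end{assumption}

The lower bound is a normalization, since adding a constant to $F$ does not change the game. We write $C$ for constants that depend only on $d$ and $L$. We call $F$ \emph{monotone} if \eqref{eq:LL} holds, and \emph{strictly monotone} if the inequality is strict for $m\ne m'$. A strictly monotone game has at most one MFE.

Under Assumption \ref{ass}, Proposition \ref{prop:erg} applies to both systems. The map $\cE$ is $3L$-Lipschitz, $\Gamma$ is $4L$-Lipschitz in each argument, and
\begin{equation}\label{eq:loo}
\big|F_i(\bx^{-i},y)-F(y,\mu^N_\bx)\big|\le L\sqrt d/N .
\end{equation}

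\begin{example}\label{ex}
(i) The cost $F(x,m)=g(x)+\int K(x,y)m(dy)$ is monotone whenever $K(x,y)+K(y,x)$ is a positive semidefinite kernel. The function $g$ and the antisymmetric part of $K$ are arbitrary.

(ii) Given a zero-sum game with loss $G(x,y)$, let agents choose pairs $(x,y)$ and pay
\[
F\big((x,y),m\big)=\int\big[G(x,y')-G(x',y)\big]m(dx',dy').
\]
Then $\Gamma\equiv0$, and $\cE(m)$ is the duality gap of the two marginals of $m$. In the mean field limit of \eqref{eq:TT}, these marginals follow the descent-ascent flow studied in \cite{MPV}.

(iii) A game on the cube $[-R,R]^d$ is lifted to $\T^d$ by $\widetilde F(x,m)=F(\varpi(x),\varpi_\#m)$, where $\varpi(x)=(R\cos2\pi x_j)_{j\le d}$. The lift preserves Lipschitz regularity, monotonicity, regret and exploitability. This covers games on $\R^d$ whose best responses lie in a fixed cube, for instance a bounded interaction added to a coercive function.
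\end{example}

\subsection{Main results}
The first result says that \eqref{eq:VI} is to Lasry--Lions monotonicity what the Langevin dynamics is to displacement monotonicity.

\begin{theorem}\label{thm:flow}
Let $\sigma\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\sigma>0$ or $F$ is monotone, then \eqref{eq:VI} has a unique solution for each $m_0\in\cP\cap H^1$.
\item[(ii)] If $F$ is monotone, any two solutions satisfy
\[
\|m_t-m'_t\|_{-1}\le e^{-4\pi^2\sigma t}\|m_0-m'_0\|_{-1}.
\]
Conversely, if the flow is non-expansive in $H$ for every $\sigma\in(0,1]$, then $F$ is monotone.
\item[(iii)] For $\sigma>0$ there is a stationary solution $m^\sigma$, which is unique if $F$ is monotone. Every stationary solution satisfies $\|m^\sigma\|_\infty\le C/\sigma$ and
\[
F(x,m^\sigma)\le\min F(\cdot,m^\sigma)+C\sigma^{\frac1{d+1}}\quad\text{for all }x\in\operatorname{supp}m^\sigma .
\]
All accumulation points of $m^\sigma$ as $\sigma\to0$ are MFE. For $\sigma=0$, the stationary solutions are exactly the MFE that lie in $H$.
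\end{enumerate}
\end{theorem}

To treat the two particle systems together, put
\[
r:=\eta\ \text{ for \eqref{eq:D}},\qquad r:=\sqrt{\eta/\sigma}\ \text{ for \eqref{eq:L}}.
\]

\begin{theorem}\label{thm:poc}
Let $F$ be monotone, let $\sigma\in(0,1]$, and let $\X$ solve \eqref{eq:L} or \eqref{eq:D}.
\begin{enumerate}
\item[(i)] If the $X^i_0$ are independent with law $m_0\in\cP\cap H^1$, and $m_t$ solves \eqref{eq:VI} from $m_0$, then
\[
\sup_{t\ge0}\E\big[\cW_1^2(\mu^N_{\X_t},m_t)\big]\le C\|m_0\|_2^2\,\frac r\sigma .
\]
\item[(ii)] For every initial configuration and all $t\ge0$,
\[
\E\big[\cW_1^2(\mu^N_{\X_t},m^\sigma)\big]\le C\Big(Ne^{-4\pi^2\sigma t}+\frac r\sigma\Big).
\]
\end{enumerate}
\end{theorem}

We now let $\sigma$ depend on $N$. Put
\[
\varepsilon_N:=\eta^{\frac1{d+3}}\ \text{ for \eqref{eq:D}},\qquad \varepsilon_N:=\eta^{\frac1{3d+7}}\ \text{ for \eqref{eq:L}},\qquad \sigma:=\varepsilon_N^{\,d+1}.
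\]
These choices do not depend on the game.

\begin{theorem}\label{thm:approx}
Let $F$ be monotone and let $\X$ solve \eqref{eq:L} or \eqref{eq:D} with this value of $\sigma$. For every initial configuration and all $t\ge\sigma^{-1}\log N$:
\begin{enumerate}
\item[(i)] $\E[\cE(\mu^N_{\X_t})]\le C\varepsilon_N$.
\item[(ii)] Rank the agents by $F(X^i_t,\mu^N_{\X_t})$, and move the worst $\lfloor N\sqrt{\varepsilon_N}\rfloor$ of them to the position of the best one. The resulting pure profile $\widetilde\X_t$ satisfies $\E[\mathrm{Reg}(\widetilde\X_t)]\le C\sqrt{\varepsilon_N}$.
\end{enumerate}
\end{theorem}

The last result needs no regularization, and its first part needs no monotonicity. Let $\pi_T=\frac1T\int_0^T\mathrm{Law}(\X_t)\,dt$ for $T<\infty$, and let $\pi_\infty$ be the invariant law.

\begin{theorem}\label{thm:cce}
Let $\X$ solve \eqref{eq:D} with $\sigma=0$ and an exchangeable initial law. For $T\in(0,\infty]$, put $e_T=\eta\,(1+N/T)$.
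\begin{enumerate}
\item[(i)] For every $F$, the law $\pi_T$ is a $Ce_T$-coarse correlated equilibrium of the $N$-player game.
\item[(ii)] If $F$ is monotone, the first marginal $\bar m_T$ of $\pi_T$ satisfies $\cE(\bar m_T)\le C\sqrt{e_T}$.
\item[(iii)] If $F$ is strictly monotone, with MFE $m^0$, then $\int\Gamma(\mu^N_\bx,m^0)\,\pi_T(d\bx)\le Ce_T$. In particular $\int\cW_1(\mu^N_\bx,m^0)\,\pi_\infty(d\bx)\to0$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Proposition \ref{prop:erg}, from any initial configuration the empirical distribution of play converges almost surely to $\pi_\infty$. So in every game, each agent has long-run average regret at most $CN^{-2/(3d+2)}$ against all fixed actions, although it keeps no record of the past. Part (ii) yields randomized equilibria. If $n$ players draw their actions independently from $\bar m_T$, a deviation gains at most $\cE(\bar m_T)+2L\,\E[\cW_1(\mu^{n-1},\bar m_T)]$, where $\mu^{n-1}$ is the empirical measure of $n-1$ such draws.
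\end{remark}

\begin{remark}
Accuracy $\varepsilon$ requires $N=\varepsilon^{-O(d^2)}$ particles in Theorem \ref{thm:approx}, and $N=\varepsilon^{-O(d)}$ in Theorem \ref{thm:cce}. We do not claim that these exponents are optimal. An exponential dependence of the total work on $d$ is unavoidable, because the class contains the global minimization of an arbitrary Lipschitz function \cite{NY}. A central solver on a grid also has polynomial cost in fixed dimension. What is shown here is that local moves of identical agents suffice.
\end{remark}

\section{Mean field games and contractivity of the limit equation}\label{sec:flow}

Define a multivalued operator $A$ on $H$ by declaring that $w\in Am$ when $m\in\cK_\sigma$ and
\[
(w,m-\nu)_{-1}\ge\langle F(\cdot,m)+\sigma m,m-\nu\rangle\quad\text{for all }\nu\in\cK_\sigma .
\]
Then \eqref{eq:VI} reads $-\dot m_t\in Am_t$.

\begin{lemma}\label{lem:A}
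{\rm(a)} If $w\in Am$ and $w'\in Am'$, then
\[
(w-w',m-m')_{-1}\ge\Gamma(m,m')+\sigma\|m-m'\|_2^2 .
\]
{\rm(b)} The operator $A+cI$ is onto for every $c>0$. If $\sigma>0$, then $0$ is in the range of $A$.

\noindent{\rm(c)} If $m\in\cP\cap H^1$, then $-\Delta(F(\cdot,m)+\sigma m)\in Am$. If $m$ is also bounded below by a positive constant, this is the only element of $Am$.
\end{lemma}

\begin{proof}
For (a), test the inequality for $m$ with $\nu=m'$, test the inequality for $m'$ with $\nu=m$, and add.

For (b), fix $g\in H$ and let $J(m)=\frac c2\|m-g/c\|_{-1}^2+\frac\sigma2\|m\|_2^2$. As a sum of nonnegative continuous functions of the Fourier coefficients, $J$ is lower semicontinuous on $\cP$. It is finite exactly on $\cK_\sigma$ and strictly convex there. Hence, for each $\mu\in\cP$, the functional $J(m)+\langle F(\cdot,\mu),m\rangle$ has a unique minimizer $S\mu$. If $\mu_n\to\mu$, then $F(\cdot,\mu_n)\to F(\cdot,\mu)$ uniformly, so every limit point of $S\mu_n$ equals $S\mu$. Thus $S$ is continuous, and it has a fixed point $m$ by Schauder's theorem. Differentiating along the segment from $m$ to $\nu\in\cK_\sigma$ gives $g-cm\in Am$. For $\sigma>0$, the same argument with $J(m)=\frac\sigma2\|m\|_2^2$ gives $0\in Am$.

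For (c), the function $U=F(\cdot,m)+\sigma m$ belongs to $H^1$, and $(-\Delta U,m-\nu)_{-1}=\langle U,m-\nu\rangle$. If $m$ is bounded below, we may test with $\nu=m\pm s\phi$ for any smooth $\phi$ of mean zero and small $s>0$. This determines $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
(i) For $m,m'\in\cP\cap L^2$, Assumption \ref{ass} and \eqref{eq:W1} give
\begin{equation}\label{eq:Gam}
|\Gamma(m,m')|\le L\|m-m'\|_{-1}\|m-m'\|_2 .
\end{equation}
Put $\omega=0$ if $F$ is monotone, and $\omega=L^2/(4\sigma)$ otherwise. By Lemma \ref{lem:A}(a), the operator $A+\omega I$ is monotone. By Lemma \ref{lem:A}(b) and Minty's theorem, it is maximal. We use the following result \cite[Theorems 3.1 and 3.17]{B73}. If $A+\omega I$ is maximal monotone and $Am_0\neq\emptyset$, there is a unique locally Lipschitz curve starting from $m_0$ with $-\dot m_t\in Am_t$ almost everywhere. Moreover it has a right derivative at every $t\ge0$, and this derivative belongs to $-Am_t$. Lemma \ref{lem:A}(c) shows that the result applies.

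(ii) If $F$ is monotone, Lemma \ref{lem:A}(a) and \eqref{eq:W1} yield
\[
\frac12\frac d{dt}\|m_t-m'_t\|_{-1}^2\le-4\pi^2\sigma\|m_t-m'_t\|_{-1}^2 .
\]
Conversely, let $m_0,m_0'$ be smooth positive densities. By Lemma \ref{lem:A}(c), the right derivative of $\frac12\|m_t-m_t'\|^2_{-1}$ at $t=0$ is $-\Gamma(m_0,m_0')-\sigma\|m_0-m_0'\|_2^2$. If this is nonpositive for all $\sigma\in(0,1]$, then $\Gamma(m_0,m_0')\ge0$. Such densities are dense in $\cP$, so $F$ is monotone.

(iii) Existence follows from Lemma \ref{lem:A}(b), and uniqueness from (ii). Let $m=m^\sigma$, $f=F(\cdot,m)$ and $\ell=\langle f+\sigma m,m\rangle$. Stationarity means that $f+\sigma m\ge\ell$ almost everywhere. Equality must then hold $m$-almost everywhere, so
\[
\sigma m=(\ell-f)^+ .
\]
Put $\kappa=\ell-\min f>0$. On a ball of radius $\kappa/(2L)$ around a minimizer of $f$ we have $\ell-f\ge\kappa/2$. Integration gives $\sigma\ge C^{-1}\kappa\min(1,\kappa)^d$, and therefore $\kappa\le C\sigma^{1/(d+1)}$. Since $\sigma\|m\|_\infty=\kappa$ and $f\le\ell$ on the support of $m$, the two bounds follow. In particular $\cE(m^\sigma)\to0$, so accumulation points are MFE.

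For $\sigma=0$, stationarity means that $\langle F(\cdot,m),\nu-m\rangle\ge0$ for all $\nu\in\cK_0$. Since $\cK_0$ is dense in $\cP$, this is equivalent to $\cE(m)=0$.
\end{proof}

\section{Particle systems: the clock measure and propagation of chaos}\label{sec:poc}

We begin with the estimate on which the rest of the paper depends. It assumes nothing about $\mu$.

\begin{lemma}\label{lem:clock}
Let $\mu\in\cP$ and $h>0$. Define the \emph{clock measure} $u(dx)=\mu(dx)/P_h\mu(x)$, and let $|u|$ be its total mass. Then
\[
\|1-P_{h/2}u\|_2^2\le1-|u|,\qquad\text{and}\qquad P_tu\le e^{dh/4t}\ \text{ on }\T^d\ \text{ for all }t>0 .
\]
In particular $|u|\le1$.
\end{lemma}

\begin{proof}
Let $\psi\ge0$ be continuous and put $v=\psi/P_h\mu$. Since $p_h$ is positive and even, the inequality $2v(x)v(y)\le v(x)^2+v(y)^2$ gives
\begin{equation}\label{eq:schur}
\|P_{h/2}(\psi u)\|_2^2=\iint p_h(x-y)v(x)v(y)\,\mu(dx)\mu(dy)\le\int v^2P_h\mu\,d\mu=\int\psi^2\,du .
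\end{equation}
Taking $\psi=1$, we get $\|1-P_{h/2}u\|_2^2=1-2|u|+\|P_{h/2}u\|_2^2\le1-|u|$.

Now fix $z$ and take $\psi=\sqrt{p_t(\cdot-z)}$, so that $\|\psi\|_2=1$. The function $\log p_t(x)+|x|^2/4t$ is convex on $\R^d$, being the logarithm of a sum of exponentials of affine functions. Let $Y$ be a centered Gaussian vector with covariance $hI$. Two applications of Jensen's inequality give
\[
P_{h/2}\psi(x)=\E[\psi(x+Y)]\ge e^{\E[\log\psi(x+Y)]}\ge\psi(x)\,e^{-\E|Y|^2/8t}=\psi(x)\,e^{-dh/8t}.
\]
With $M=P_tu(z)=\int\psi^2du$, we deduce from \eqref{eq:schur} that
\[
e^{-dh/8t}M\le\int(P_{h/2}\psi)\,\psi\,du=\langle\psi,P_{h/2}(\psi u)\rangle\le\sqrt M .
\]
Hence $M\le e^{dh/4t}$.
\end{proof}

In the rest of the paper, $h=\eta^3$ as in \eqref{eq:param}, and we introduce a second scale
\[
\tau:=\eta^2,\qquad\text{so that}\qquad h/\tau=\sqrt\tau=\eta .
\]
For a configuration $\bx$ we write $\mu=\mu^N_\bx$ and $f=F(\cdot,\mu)$, and $u$ is the clock measure of $\mu$. Let $g_t(x)=\sum_{k\ne0}\lambda_k^{-1}e^{-t\lambda_k}e^{2\pi ik\cdot x}$, so that $-\Delta g_t=p_t-1$. For $\nu\in\cP$, define
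\begin{align*}
V(\bx,\nu)&=\tfrac12\langle g_h*\mu,\mu\rangle-\langle g_\tau*\nu,\mu\rangle,\\
D(\bx,\nu)&=V(\bx,\nu)+\tfrac12\|\nu\|_{-1}^2,\\
Q(\bx,\nu)&=\langle P_h\mu,\mu\rangle-2\langle P_\tau\nu,\mu\rangle+\|\nu\|_2^2,\\
B(\bx,\nu)&=\langle f,\nu-\mu\rangle+\sigma\langle P_\tau\nu-P_h\mu,\mu\rangle .
\end{align*}
The quantities $D$ and $Q$ may be infinite. The self-interaction of $\mu$ is smoothed at scale $h$, to match the clocks. The cross term is smoothed at the larger scale $\tau$, where Lemma \ref{lem:clock} is nearly sharp.

\begin{lemma}\label{lem:D}
{\rm(a)} We have $|V|\le CN\eta$ and $8\pi^2D\le Q$. Moreover
\[
\|P_\tau\mu-\nu\|_{-1}^2\le2D,\qquad\|P_\tau\mu-\nu\|_2^2\le Q,\qquad\cW_1^2(\mu,\nu)\le4D+4d\eta^2 .
\]
{\rm(b)} If $X^1,\dots,X^N$ are independent with law $\nu\in L^2$, then $\E[D(\X,\nu)]\le C\eta\|\nu\|_2^2$ and $\E[D(\X,1)]\le C\|\nu\|_2^2$.

\noindent{\rm(c)} Put $\phi=g_{h/2}*\mu-g_{\tau-h/2}*\nu$. Then $\|\nabla\phi\|_2^2\le2D$, and
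\[
N\nabla_{x^i}V=P_{h/2}\nabla\phi(x^i),\qquad N\Delta_{x^i}V=P_\tau\nu(x^i)-P_h\mu(x^i)+\frac{p_h(0)-1}N .
\]
The last term lies in $[0,C\eta]$.

\noindent{\rm(d)} If $(m_t)$ solves \eqref{eq:VI}, then for almost every $t$ and all $\bx$,
\[
\partial_tD(\bx,m_t)+B(\bx,m_t)\le-\Gamma(\mu,m_t)-\sigma Q(\bx,m_t)+C\eta .
\]
\end{lemma}

\begin{proof}
(a) By \eqref{eq:heat}, the functions $|g_h|$ and $|g_\tau|$ are at most $g_h(0)\le p_h(0)\le CN\eta$. This bounds $V$. Next, $2D=\sum_{k\ne0}q_k/\lambda_k$ and $Q=\sum_{k\neq0}q_k$, where
\[
q_k=e^{-h\lambda_k}|\hat\mu_k|^2-2e^{-\tau\lambda_k}\operatorname{Re}\big(\hat\mu_k\overline{\hat\nu_k}\big)+|\hat\nu_k|^2 .
\]
Since $h\le2\tau$,
\begin{equation}\label{eq:qk}
q_k\ge\big|e^{-\tau\lambda_k}\hat\mu_k-\hat\nu_k\big|^2\quad\text{and}\quad q_k\ge\big|e^{-h\lambda_k/2}\hat\mu_k-e^{-(\tau-h/2)\lambda_k}\hat\nu_k\big|^2 .
\end{equation}
The remaining claims follow from the first inequality, from $\lambda_k\ge4\pi^2$, and from \eqref{eq:W1}.

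(b) We have $\E[\hat\mu_k]=\hat\nu_k$ and $\E|\hat\mu_k|^2\le|\hat\nu_k|^2+1/N$. Hence $\E[q_k]\le2\tau\lambda_k|\hat\nu_k|^2+e^{-h\lambda_k}/N$, and $\E[D(\X,\nu)]\le\tau\|\nu\|_2^2+g_h(0)/N$. Likewise $\E[D(\X,1)]\le\|\nu\|_2^2+g_h(0)/N$. We conclude using $\|\nu\|_2\ge1$.

(c) The bound on $\nabla\phi$ follows from the second inequality in \eqref{eq:qk}. For the identities, differentiate
\[
V=\frac1{2N^2}\sum_{i,j}g_h(x^i-x^j)-\frac1N\sum_ig_\tau*\nu(x^i),
\]
noting that the diagonal terms are constant and that $\nabla g_h(0)=0$.

(d) We have $\partial_tD(\bx,m_t)=(\dot m_t,m_t-P_\tau\mu)_{-1}$. Apply \eqref{eq:VI} with $\nu=P_\tau\mu$, and use $\cW_1(\mu,P_\tau\mu)\le C\eta$:
\[
\partial_tD(\bx,m_t)\le\langle F(\cdot,m_t),\mu-m_t\rangle+\sigma\big(\langle P_\tau m_t,\mu\rangle-\|m_t\|_2^2\big)+C\eta .
\]
Adding $B(\bx,m_t)$ gives the claim.
\end{proof}

Let $\cL_{\rm D}$ and $\cL_{\rm L}$ be the generators of \eqref{eq:D} and \eqref{eq:L}, acting on the variable $\bx$.

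\begin{proposition}\label{prop:drift}
For every configuration $\bx$ and every $\nu\in\cP$,
\begin{equation}\label{eq:driftD}
\cL_{\rm D}V(\bx,\nu)\le B(\bx,\nu)+C\eta .
\end{equation}
For every $\nu\in\cP\cap H$,
\begin{equation}\label{eq:driftL}
\cL_{\rm L}V(\bx,\nu)\le B(\bx,\nu)+\theta\big(\langle P_\tau u,\nu\rangle-1\big)+C\theta\eta+R(\bx)\sqrt{2D(\bx,\nu)},
\end{equation}
where $R(\bx)=L\sqrt{1-|u|}+C\sqrt h+\frac{\sigma L}\theta\|P_{h/2}\mu\|_2$.
\end{proposition}

\begin{proof}
{\bf 1.} Since $|u|\le1$, we have $\frac1N\sum_ia_i\le1+L$. By Lemma \ref{lem:D}(c),
\[
\cL_{\rm D}V\le\sigma\langle P_\tau\nu-P_h\mu,\mu\rangle+\frac1N\sum_iF_i(\bx)\frac{P_\tau\nu(x^i)}{\varrho_i(\bx)}-\frac1N\sum_iF_i(\bx)+C\eta .
\]
By \eqref{eq:loo} and the bound $P_\tau u\le C$, replacing $F_i(\bx)$ by $f(x^i)$ costs at most $C/N$. The two sums then become $\langle P_\tau(fu),\nu\rangle-\langle f,\mu\rangle$. For every $z$, \eqref{eq:heat} and Lemma \ref{lem:clock} give
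\[
P_\tau(fu)(z)\le f(z)P_\tau u(z)+CL\sqrt\tau\,P_{2\tau}u(z)\le f(z)e^{d\eta/4}+C\eta\le f(z)+C\eta .
\]
This proves \eqref{eq:driftD}.

{\bf 2.} The diffusion coefficients of \eqref{eq:L} are $\theta\gamma_i=\sigma+\theta/\varrho_i$, with $\theta\ge1$. By Lemma \ref{lem:D}(c), the second order part of $\cL_{\rm L}V$ is at most
\[
\sigma\langle P_\tau\nu-P_h\mu,\mu\rangle+\theta\big(\langle P_\tau u,\nu\rangle-1\big)+C\theta\eta .
\]
With $\Phi=P_{h/2}\phi$, the first order part equals
\[
-\int\nabla\Phi\cdot\nabla f\,dx+\int\nabla\Phi\cdot\nabla f\,d(1-u)-\frac\sigma\theta\int\nabla\Phi\cdot\nabla f\,d\mu=:\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)} .
\]
Integrating by parts and using \eqref{eq:W1},
\[
\mathrm{(I)}=\langle f,P_\tau\nu-P_h\mu\rangle\le\langle f,\nu-\mu\rangle+C\eta .
\]
Next, $\mathrm{(II)}=\int\nabla\phi\cdot P_{h/2}[\nabla f\,(1-u)]\,dx$. Since $\nabla f$ is Lipschitz, \eqref{eq:heat} and Lemma \ref{lem:clock} show that, pointwise,
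\[
\big|P_{h/2}[\nabla f\,(1-u)]-\nabla f\,(1-P_{h/2}u)\big|\le C\sqrt h\,(1+P_hu)\le C\sqrt h .
\]
The first bound of Lemma \ref{lem:clock} then gives $\mathrm{(II)}\le\|\nabla\phi\|_2\big(L\sqrt{1-|u|}+C\sqrt h\big)$. Finally,
\[
\mathrm{(III)}\le\frac{\sigma L}\theta\big\langle|\nabla\phi|,P_{h/2}\mu\big\rangle\le\frac{\sigma L}\theta\|\nabla\phi\|_2\|P_{h/2}\mu\|_2 .
\]
Since $\|\nabla\phi\|_2\le\sqrt{2D}$, this proves \eqref{eq:driftL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poc}]
Let $(m_t)$ be a solution of \eqref{eq:VI}. The function $D(\bx,m_t)$ is smooth in $\bx$, and it is locally Lipschitz in $t$ together with all its $\bx$-derivatives. So It\^o's formula applies to it.

{\bf 1.} \emph{The driftless system.} Adding \eqref{eq:driftD} and Lemma \ref{lem:D}(d), we obtain
\begin{equation}\label{eq:master}
(\partial_t+\cL_{\rm D})D(\bx,m_t)\le-\Gamma(\mu,m_t)-\sigma Q(\bx,m_t)+C\eta .
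\end{equation}
Since $\Gamma\ge0$ and $Q\ge8\pi^2D$, Gronwall's inequality gives
\begin{equation}\label{eq:gronD}
\E[D(\X_t,m_t)]\le e^{-8\pi^2\sigma t}\,\E[D(\X_0,m_0)]+C\eta/\sigma .
\end{equation}

{\bf 2.} \emph{The Langevin system.} Here $\theta=1/(\sigma r)$ and $\theta\eta=r\ge\eta$. Put $\alpha=L^2r$. We may assume $\alpha\le1/2$, since otherwise the theorem follows from $\cW_1^2\le d$. To absorb the term $\sqrt{1-|u|}$ in $R$, we mix in a small amount of Lebesgue measure:
\[
\widetilde D=(1-\alpha)D(\bx,m_t)+\alpha D(\bx,1),\qquad\widetilde Q=(1-\alpha)Q(\bx,m_t)+\alpha Q(\bx,1).
\]
Apply \eqref{eq:driftL} twice. For $\nu=m_t$, use Lemma \ref{lem:D}(d) and $\langle P_\tau u,m_t\rangle-1\le C\eta$. For $\nu=1$, use $\langle P_\tau u,1\rangle=|u|$ and $B(\bx,1)\le L-\sigma Q(\bx,1)$. Since $\theta\alpha=L^2/\sigma$ and the square root is concave,
\[
(\partial_t+\cL_{\rm L})\widetilde D\le-\sigma\widetilde Q-\frac{L^2}\sigma(1-|u|)+R\sqrt{2\widetilde D}+Cr .
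\]
We have $\|P_{h/2}\mu\|_2^2=1+Q(\bx,1)\le1+\widetilde Q/\alpha$. Also $\sigma/\theta\le\sqrt\eta$ and $L/(\theta\sqrt\alpha)=\sigma\sqrt r\le1$. Therefore
\[
R\le L\sqrt{1-|u|}+C\sqrt\eta+\sigma\sqrt{\widetilde Q}.
\]
Young's inequality, the bound $\eta/\sigma=r^2\le r$ and the bound $8\pi^2\widetilde D\le\widetilde Q$ give
\begin{gather*}
L\sqrt{1-|u|}\sqrt{2\widetilde D}\le\frac{L^2}\sigma(1-|u|)+\frac\sigma2\widetilde D,\\
C\sqrt\eta\sqrt{2\widetilde D}\le\frac\sigma2\widetilde D+Cr,\qquad
\sigma\sqrt{\widetilde Q}\sqrt{2\widetilde D}\le\frac\sigma{2\pi}\widetilde Q .
\end{gather*}
Consequently
\[
(\partial_t+\cL_{\rm L})\widetilde D\le-(8\pi^2-4\pi-1)\sigma\widetilde D+Cr\le-4\pi^2\sigma\widetilde D+Cr .
\]
As $D(\bx,m_t)\le2\widetilde D$, we conclude that
\begin{equation}\label{eq:gronL}
\E[D(\X_t,m_t)]\le2e^{-4\pi^2\sigma t}\,\E\big[D(\X_0,m_0)+\alpha D(\X_0,1)\big]+Cr/\sigma .
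\end{equation}

{\bf 3.} In case (i), Lemma \ref{lem:D}(b) bounds the initial terms in \eqref{eq:gronD} and \eqref{eq:gronL} by $Cr\|m_0\|_2^2$. In case (ii), take $m_t\equiv m^\sigma$. We may assume $\sigma\ge\eta$, since otherwise $r/\sigma\ge1$. Then $\|m^\sigma\|_2^2\le C/\sigma\le CN$, and the initial terms are at most $CN$. In both cases Lemma \ref{lem:D}(a) converts the bound on $D$ into the stated bound on $\cW_1^2$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:master} identifies the mean field limit of \eqref{eq:D} in two further cases, with initial data as in Theorem \ref{thm:poc}(i). If $F$ is monotone and $\sigma=0$, it gives $\E[\cW_1^2(\mu^N_{\X_t},m_t)]\le C\eta(\|m_0\|_2^2+t)$. If $F$ is arbitrary and $\sigma>0$, then \eqref{eq:Gam} and Lemma \ref{lem:D}(a) give
\[
-\Gamma(\mu,m_t)\le|\Gamma(P_\tau\mu,m_t)|+C\eta\le\sigma Q+\frac{L^2}{2\sigma}D+C\eta .
\]
The same bound then holds with an extra factor $e^{L^2t/2\sigma}$.
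\end{remark}

\section{Approximation of equilibria}\label{sec:approx}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
(i) For both systems, the parameters satisfy $r/\sigma=\varepsilon_N^2$ and $\sigma^{1/(d+1)}=\varepsilon_N$. For $t\ge\sigma^{-1}\log N$ we have $Ne^{-4\pi^2\sigma t}\le1/N\le\varepsilon_N^2$. By Theorems \ref{thm:flow}(iii) and \ref{thm:poc}(ii),
\[
\E[\cE(\mu^N_{\X_t})]\le\cE(m^\sigma)+3L\,\E[\cW_1(\mu^N_{\X_t},m^\sigma)]\le C\varepsilon_N .
\]

(ii) Let $\beta=\sqrt{\varepsilon_N}$, $\mu=\mu^N_{\X_t}$ and $f=F(\cdot,\mu)$. If agent $i$ is not moved, then more than $\beta N$ agents, itself included, have a value of $f$ at least $f(X^i_t)$. Markov's inequality gives $f(X_t^i)-\min f\le\cE(\mu)/\beta$. Every position in $\widetilde\X_t$ is the position of such an agent. The move changes the empirical measure by at most $\sqrt d\,\beta$ in $\cW_1$. Using \eqref{eq:loo},
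\[
\mathrm{Reg}(\widetilde\X_t)\le\cE(\mu)/\beta+2L\sqrt d\,(\beta+1/N).
\]
Taking expectations and using (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cce}]
Apply Dynkin's formula to $V(\X_t,\nu)$, with \eqref{eq:driftD} for $\sigma=0$ and the bound $|V|\le CN\eta$. For all $\nu\in\cP$ and $T<\infty$, we obtain
\begin{equation}\label{eq:regret}
\int\big\langle F(\cdot,\mu^N_\bx),\mu^N_\bx-\nu\big\rangle\,\pi_T(d\bx)\le Ce_T .
\end{equation}
Letting $T\to\infty$ gives the same bound for $\pi_\infty$. Each $\pi_T$ is exchangeable, because the system is invariant under permutations of the agents.

(i) Take $\nu=\delta_y$ in \eqref{eq:regret}. By \eqref{eq:loo}, the integrand differs by at most $C/N$ from $\frac1N\sum_i[F_i(\bx)-F_i(\bx^{-i},y)]$. By exchangeability, all terms of this sum have the same integral.

(ii) Write $\bar m=\bar m_T=\int\mu^N_\bx\,\pi_T(d\bx)$. Monotonicity gives $\langle F(\cdot,\nu),\mu-\nu\rangle\le\langle F(\cdot,\mu),\mu-\nu\rangle$. So \eqref{eq:regret} implies $\langle F(\cdot,\nu),\bar m-\nu\rangle\le Ce_T$ for all $\nu$. Choose $\nu=(1-s)\bar m+s\delta_y$, with $s\in(0,1]$ and $y$ a minimizer of $F(\cdot,\bar m)$. Since $\cW_1(\nu,\bar m)\le s\sqrt d$,
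\[
\cE(\bar m)\le Ce_T/s+2L\sqrt d\,s .
\]
Take $s=\sqrt{e_T}$ if $e_T\le1$, and use $\cE\le L$ otherwise.

(iii) An MFE $m^0$ exists by Theorem \ref{thm:flow}(iii). It satisfies $\langle F(\cdot,m^0),\mu-m^0\rangle\ge0$, so that $\Gamma(\mu,m^0)\le\langle F(\cdot,\mu),\mu-m^0\rangle$. The bound is therefore \eqref{eq:regret} with $\nu=m^0$. The continuous function $\Gamma(\cdot,m^0)$ is positive away from $m^0$ on the compact set $\cP$, which gives the last claim.
\end{proof}

\begin{remark}
Theorem \ref{thm:approx} also holds, at the grid times, for the Euler scheme of \eqref{eq:D} with step $s=N^{-4}$ and $N\ge3$. Indeed, $\varrho_i\ge p_h(0)/N$ gives $a_i\le C/\eta$, so within one step each particle moves by at most $C\sqrt{s/\eta}$ in conditional mean. By Lemma \ref{lem:D}(c), $N\Delta_{x^i}V$ then changes in conditional mean by at most
\[
C\|\nabla p_h\|_\infty\sqrt{s/\eta}\le CN\sqrt s/\eta\le C\eta .
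\]
Since $\frac1N\sum_ia_i\le C$, It\^o's formula and \eqref{eq:master} show that $D_n=\E[D(\X_{ns},m^\sigma)]$ satisfies $D_{n+1}\le(1-8\pi^2\sigma s)D_n+Cs\eta$. This replaces \eqref{eq:gronD}. The scheme thus needs $O(N^5\log N)$ steps, and its total cost is polynomial in $1/\varepsilon_N$.
\end{remark}

\end{document}
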